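# THE TOLERANCE THRESHOLD FOR ε-OPTIMAL SOLUTIONS TO DISTANCE GEOMETRY PROBLEMS IN DIMENSIONS TWO TO FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much relative error must be tolerated before an exactly solvable distance geometry problem can be solved in polynomial time. For $s$ prescribed distances in $\mathbb R^d$, with $d=2,3,4$, we show that the threshold for the distortion is $s^{1/d}$. Semidefinite programming and projection attain this value up to a logarithmic factor, while distortion $s^{1/d-\eta}$ is NP-hard to attain for every $\eta\in(0,1/d)$, even with at most three distances per atom. For each fixed $d\ge5$ we obtain hardness with the smaller exponent $1/\lceil4(d-1)/3\rceil$ in place of $1/d$. The proof constructs a low-dimensional family of pairs of points such that any continuous map that keeps these pairs apart has degree prime to 3.

## 1 Introduction

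The data of a distance geometry problem are a set $\mathcal S$ of $s$ pairs chosen from $m$ atoms, and a distance $\delta_{i,j}>0$ for each pair. We assume that the squared distances are rational. An exact solution consists of points $x_1,\dots,x_m\in\mathbb R^d$, not necessarily distinct, with

$$\|x_i-x_j\|=\delta_{i,j},\qquad (i,j)\in\mathcal S. \tag{1.1}$$

Crippen and Havel [4] describe the applications to molecular structure, where $d=3$.

Moré and Wu [14] studied ε-optimal solutions from two sides. Their complexity result concerns integer distances on the line and an absolute tolerance of order $1/m$. Their computations use the relative test

$$\left|\,\|x_i-x_j\|^2-\delta_{i,j}^2\right|\le\varepsilon\,\delta_{i,j}^2,\qquad (i,j)\in\mathcal S, \tag{1.2}$$

and succeed more often as ε grows. At $\varepsilon=1$ the test is passed by putting all the atoms at one point. This raises a question: if an exact solution exists, at what value of ε does (1.2) become tractable?

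It is convenient to express the answer in terms of the *distortion*

$$D(x)=\frac{\max r_{i,j}}{\min r_{i,j}},\qquad r_{i,j}=\frac{\|x_i-x_j\|}{\delta_{i,j}},\quad (i,j)\in\mathcal S,$$

with $D(x)=\infty$ if the minimum is zero. For $\varepsilon<1$, some multiple of $x$ satisfies (1.2) precisely when

$$D(x)^2\le\frac{1+\varepsilon}{1-\varepsilon}. \tag{1.3}$$

Saxe [17] proved hardness on the line for a small constant relative error; see the account of Kupperschmitt and Liberti [11]. For $d\ge2$, hardness for every constant distortion follows from the recent preprints of Fei, Minzer, and Wang [5] and OpenAI [15] on coloring 3-colorable graphs. Indeed, such a graph has an exact solution with unit distances, and distortion $D$ yields a coloring with $O(D^d)$ colors. Matoušek and Sidiropoulos [13] proved that, for complete metric data and $d\ge3$, it is NP-hard to distinguish constant distortion from distortion $m^{c/d}$, for some $c>0$. Their theorem does not determine the exponent, and it does not concern exactly solvable data, which are easy when all distances are known. On the positive side, the projection arguments of Matoušek [12] and So, Ye, and Zhang [19] give distortion $O(s^{1/d}\sqrt{\log s})$ for exactly solvable data.

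We show that this exponent is optimal for $d=2,3,4$, unless P = NP. Throughout, $d\ge2$ is fixed, constants may depend on $d$, and

$$q=\left\lceil\tfrac43(d-1)\right\rceil. \tag{1.4}$$

Thus $q\ge d$, with equality for $d=2,3,4$. Our main result, Theorem 5.1, states that it is NP-hard to distinguish exactly solvable data from data that require distortion greater than $s^{1/q-\eta}$. In three dimensions, the worst-case transition for (1.2) therefore occurs at $1-\varepsilon=s^{-2/3}$, up to arbitrarily small changes in the exponent. For $d\ge5$ a gap remains between $1/q$ and $1/d$.

The reduction stores a truth value in the chirality of a rigid body. Topological arguments have been used in hardness proofs in [13], by Skopenkov and Tancer [18], and by Krokhin, Opršal, Wrochna, and Živný [10], who decode assignments from degrees of maps. The difficulty here is to use few distances. A $q$-dimensional family of pairs, sampled with mesh $1/N$, costs about $N^q$ distances and withstands distortion of about $N$. To reach the exponent $1/d$ we must control chirality with a $d$-dimensional subset of the $2d$-dimensional space of pairs.

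Section 2 records a deterministic form of the known upper bound. Section 3 constructs families of triangles whose sides move in only $q$ dimensions, and Section 4 uses them to control chirality. Section 5 contains the reduction and its consequences.

## 2 Projected Solutions

The following result is the bound of [12, 19] with a routine derandomization. We include it so that both sides of the threshold refer to deterministic algorithms.

**Theorem 2.1** *There is a deterministic polynomial-time algorithm that, given $s\ge2$ distances with an exact solution in $\mathbb R^d$, finds points in $\mathbb R^d$ with distortion $O(s^{1/d}\sqrt{\log s})$.*

**Proof.** Consider the positive semidefinite matrices $Y$ with

$$2\delta_{i,j}^2\le Y_{ii}+Y_{jj}-2Y_{ij}\le3\delta_{i,j}^2,\qquad(i,j)\in\mathcal S.$$

There is an exact solution within distance $m\delta_{\max}$ of the origin. If $Y_0$ is its Gram matrix, this convex set contains the Frobenius ball of radius $\delta_{\min}^2/10$ about $\frac52Y_0+\frac1{10}\delta_{\min}^2I$. The ellipsoid method [8] and an approximate factorization thus give rational $y_i\in\mathbb R^m$ such that every $v_{i,j}=(y_i-y_j)/\delta_{i,j}$ has norm in $[1,2]$.

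Let $U$ be a $d\times m$ matrix with independent entries, uniform on $[-\frac12,\frac12]$. Choose a rational $\alpha$ between $\frac16(4s)^{-1/d}$ and $\frac13(4s)^{-1/d}$, and an integer $\beta=O(\sqrt{\log s})$ with $\beta^2\ge2\ln(8ds)$. Hyperplane sections of the unit cube have volume at most $\sqrt2$ (Ball [1]), so each coordinate of $Uv_{i,j}$ has density at most $\sqrt2$. This fact and Hoeffding's inequality give

$$\Pr\{\|Uv_{i,j}\|_\infty<\alpha\}\le\frac1{4s},\qquad \Pr\{\|Uv_{i,j}\|_\infty>\beta\}\le\frac1{4s}.$$

Let $T$ be the least even integer with $T\ge9m/\alpha$, and let a hat denote rounding each entry down to a multiple of $1/T$. Both $Uv_{i,j}$ and $\hat Uv_{i,j}$ are within $\alpha/3$ of $\hat U\hat v_{i,j}$ in the maximum norm. Call $(i,j)$ bad if $\|\hat U\hat v_{i,j}\|_\infty$ lies outside $[2\alpha/3,\beta+\alpha/3]$. The expected number of bad pairs is at most $\frac12$.

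The coordinates of $T^2\hat U\hat v_{i,j}$ are independent, and each is a sum of $m$ independent integers of size $O(T^2)$. Their distributions can be computed exactly by convolution, also when some entries of $\hat U$ are fixed. We can therefore fix the entries one at a time without increasing the conditional expectation, and end with no bad pairs. The points $x_i=\hat Uy_i$ satisfy $\alpha/3\le r_{i,j}\le\sqrt d\,(\beta+1)$. ∎

## 3 Balanced Chains

In this section and the next, chains and homology have coefficients in $\mathbb F=\mathbb Z/3$, and $n=2d-2$. Let $\Omega_r$ be the space of ordered $r$-tuples of distinct points of $\mathbb R^d$. The direction from the second point to the first is a homotopy equivalence $\Omega_2\to S^{d-1}$. We use the following classical description of $\Omega_3$ (Cohen [2]).

*The space $\Omega_3$ is connected, and its cohomology lies in degrees $0$, $d-1$, and $n$. The pullbacks $\omega_{12},\omega_{13},\omega_{23}$ of a generator of $H^{d-1}(\Omega_2)$ under the three projections form a basis in degree $d-1$. Their products span the cohomology in degree $n$.*

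Let $g$ be the cyclic shift of three factors, let $G$ be the group it generates, and let $\Lambda=\mathbb F[G]$. Set

$$t_j=g-1\quad(j\text{ even}),\qquad t_j=1+g+g^2\quad(j\text{ odd}).$$

Then $t_jt_{j+1}=0$. On a free $\Lambda$-module, the kernel of $t_{j+1}$ is the image of $t_j$.

**Definition 3.1** *A ladder of height $l$ is a sequence of chains $z_0,\dots,z_l$ in $\Omega_3$, with $z_j$ of degree $j$, such that the coefficients of $z_0$ have nonzero sum and $\partial z_{j+1}=t_jz_j$ for $0\le j<l$.*

Such sequences are a standard tool of Smith theory, and the equivariant topology of $\Omega_3$ goes back to Cohen and Lusk [3]. We need a ladder of height $n$ whose dimension is shared almost equally by the three points. Bounds on the dimension of each factor also occur in Sarkaria's generalized van Kampen–Flores theorem [16]. There the factors are faces of a large simplex, whereas ours must be disjoint in $\mathbb R^d$.

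A *dyadic cube* is a closed face, of any dimension, of a grid with vertex set $2^{-r}\mathbb Z^d$. We identify an oriented cube with the sum of its subdivisions. The dyadic chains supported in an open set compute its singular homology, because each compact subset lies in a finite cubical complex inside the open set. We use the same terms in products of copies of $\mathbb R^d$.

Add an empty cube $\emptyset$ of dimension $-1$, which is the boundary of every vertex. Let $C$ be the complex spanned by

$$\sigma_1\otimes\sigma_2\otimes\sigma_3,$$

where the $\sigma_i$ are pairwise disjoint, possibly empty, dyadic cubes in $\mathbb R^d$. The *type* of this generator is $(a_1,a_2,a_3)$, where $a_i=\dim\sigma_i$, and its degree is $a_1+a_2+a_3$. The boundary $\partial=\partial_1+\partial_2+\partial_3$ and the action of $g$ carry the usual tensor product signs. Dividing out the generators with an empty factor gives the dyadic chain complex of $\Omega_3$.

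**Lemma 3.2** *We have $H_j(C)=0$ for $j\ne n$. Every homology class of $C$ has a representative whose types all satisfy $a_1\le0$.*

**Proof.** Filter $C$ by the number of nonempty factors. The first page of the spectral sequence consists of the complexes

$$0\to H_i(\Omega_3)\to H_i(\Omega_2)^3\to H_i(\Omega_1)^3\to H_i(\Omega_0)\to0,$$

where $\Omega_0$ is a point and the maps are signed sums of projections. For $i=0$ this is the augmented chain complex of a solid triangle, which is exact. For $i=d-1$ the map from $H_i(\Omega_3)$ is an isomorphism, and the last two groups vanish. Only $H_n(\Omega_3)$ remains.

Now consider the subcomplex in which $\sigma_1$ is $\emptyset$ or $\{0\}$. Translating the first point to the origin is a deformation retraction of each configuration space that involves this point. The inclusion of the subcomplex is thus an isomorphism on first pages, and hence on homology. ∎

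Let $k=\lceil n/3\rceil$, so that $1\le k\le d-1$. Let $A$ be the $G$-invariant subcomplex of $C$ spanned by the types with

$$a_i\le k\ \text{ for all } i,\qquad a_i+a_j\le q\ \text{ for all } i\ne j. \tag{3.1}$$

The usual way to build a ladder is to show that homology vanishes. The following weaker property is enough.

**Lemma 3.3** *If $j<n$, then $H_j(A)$ is a free $\Lambda$-module.*

**Proof.** We first note that

$$\text{a $\partial_3$-cycle of type $(a,b,c)$ with $c\le d-2$ is a $\partial_3$-boundary in $C$.} \tag{3.2}$$

Indeed, on a common grid such a chain has the form $\sum\sigma\otimes\tau\otimes w_{\sigma,\tau}$, where $w_{\sigma,\tau}$ is a reduced $c$-cycle in $\mathbb R^d\setminus(\sigma\cup\tau)$. By Alexander duality, the complement of at most two disjoint cubes has no reduced homology below degree $d-1$. Thus each $w_{\sigma,\tau}$ bounds in that complement.

Let $A'$ be the subcomplex spanned by the types with all $a_i\le k$. For nonempty $I\subset\{1,2,3\}$, let $Q_I$ be the quotient of $C$ that retains the types with $a_i>k$ for every $i\in I$. The quotient maps, with alternating signs, give a sequence of complexes

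$$0\to C/A'\to Q_1\oplus Q_2\oplus Q_3\to Q_{12}\oplus Q_{13}\oplus Q_{23}\to Q_{123}\to0. \tag{3.3}$$

This sequence is exact. For each type outside $A'$, it is a sum of copies of the augmented cochain complex of the simplex on $\{i:a_i>k\}$.

The complex $Q_{123}$ vanishes below degree $3k+3$. Filtering $Q_{12}$ by $a_1+a_2$ and using (3.2) shows that its homology vanishes below degree

$$2(k+1)+d-1\ge3k+2.$$

The same holds for $Q_{13}$ and $Q_{23}$. Hence the kernel of the map onto $Q_{123}$ in (3.3) has no homology in degrees at most $3k+1$. This kernel is also the cokernel of the map from $C/A'$, and so that map induces isomorphisms

$$H_j(C/A')\cong H_j(Q_1)\oplus H_j(Q_2)\oplus H_j(Q_3),\qquad j\le3k. \tag{3.4}$$

These isomorphisms are equivariant. Since $g$ permutes the three summands cyclically, the module in (3.4) is free.

By Lemma 3.2 and symmetry, each map $H_j(C)\to H_j(Q_i)$ is zero. Therefore $H_j(C)\to H_j(C/A')$ is zero for $j\le3k$. Since $n\le3k$ and $H_j(C)=0$ for $j<n$, the exact sequence of the pair gives

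$$H_j(A')\cong H_{j+1}(C/A'),\qquad j<n.$$

Thus $H_j(A')$ is free for $j<n$.

If $n=3k$ or $n=3k-1$, then $q=2k$ and $A=A'$. If $n=3k-2$, then $q=2k-1$, and $A'/A$ is spanned by the types with at least two entries equal to $k$. In degrees at most $3k-1$, this quotient is a direct sum of three copies of the complex with types $(k,k,c)$, $c\le k-1$, and boundary $\partial_3$. By (3.2), its homology vanishes in degrees at most $3k-2=n$. Hence $H_j(A)\cong H_j(A')$ for $j<n$. ∎

**Theorem 3.4** *There is a ladder of height $n$ made of dyadic cubes $\sigma_1\times\sigma_2\times\sigma_3\subset\Omega_3$ with $\dim\sigma_i+\dim\sigma_j\le q$ for all $i\ne j$.*

**Proof.** Let $e=\emptyset\otimes\emptyset\otimes\emptyset$, which is fixed by $g$. We construct chains $z_{-2},\dots,z_n$ in $A$ with

$$\partial z_{-2}=e,\qquad \partial z_{j+1}=t_jz_j\quad(-2\le j<n). \tag{3.5}$$

Start with $z_{-2}=\{0\}\otimes\emptyset\otimes\emptyset$, and suppose that we have reached $z_j$ with $j<n$. Then $t_jz_j$ is a cycle annihilated by $t_{j+1}$. By Lemma 3.3 it is homologous to $t_jw$ for some cycle $w$ of $A$. Replace $z_j$ by $z_j-w$. This leaves $\partial z_j$ unchanged and makes $t_jz_j$ a boundary, which provides $z_{j+1}$.

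Discard the terms of $z_0,\dots,z_n$ that have an empty factor. The resulting chains satisfy the ladder equations in $\Omega_3$, and it remains to check the sum of the coefficients of $z_0$.

In each factor, send all vertices to a single point, all cubes of positive dimension to zero, and $\emptyset$ to itself. This defines an equivariant chain map $\pi:A\to E$, where $E$ is the third tensor power of the augmented complex of a point. The modules $E_{-3}$ and $E_0$ are $\mathbb F$, while $E_{-2}$ and $E_{-1}$ are free. The sum in question is $\pi z_0$.

Suppose that $\pi z_0=0$. Then (3.5) gives $(1+g+g^2)\pi z_{-1}=0$, so $\pi z_{-1}=(g-1)w$ for some $w\in E_{-1}$. Taking boundaries gives $(g-1)(\pi z_{-2}-\partial w)=0$, so

$$\pi z_{-2}=\partial w+(1+g+g^2)v$$

for some $v\in E_{-2}$. Taking boundaries once more gives $\pi e=3\,\partial v=0$, which is false. ∎

## 4 Robust Chirality

Let $\varphi:\mathbb R^d\to\mathbb R^d$ be continuous, with $\varphi(u)\ne\varphi(0)$ on the unit sphere. We write $\deg\varphi$ for the degree of the map

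$$u\mapsto\frac{\varphi(u)-\varphi(0)}{\|\varphi(u)-\varphi(0)\|},\qquad u\in S^{d-1}.$$

An isometry has degree $1$ or $-1$, according to its chirality. We want a similar alternative for maps that are only known to keep certain pairs apart.

In the plane, Garaev [6] proved that a related winding number is $\pm1$ for every drawing of $K_5$ minus an edge in which nonadjacent edges are disjoint. Karasev and Skopenkov [9] showed that, for the analogous complexes in higher dimensions, the corresponding linking number takes every odd value. We shall obtain the alternative $\pm1$ modulo 3, which suffices for the reduction. The first step is a standard argument.

**Lemma 4.1** *If $z_0,\dots,z_n$ is a ladder of singular chains, then the cycle $t_nz_n$ is not a boundary in $\Omega_3$.*

**Proof.** Otherwise the ladder extends to height $n+1$. It then extends indefinitely, because $t_jz_j$ is always a cycle and $H_j(\Omega_3)=0$ for $j>n$.

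Let $P$ be the free resolution of $\mathbb F$ over $\Lambda$ with generators $p_j$ and $\partial p_{j+1}=t_jp_j$. The infinite ladder defines an equivariant chain map from $P$ to the singular complex of $\Omega_3$. This complex is free over $\Lambda$, so it has an equivariant chain map back to $P$ that preserves augmentations. The composite is an isomorphism on $H_0(P)$, and is therefore an equivariant homotopy equivalence.

Passing to coinvariants, we find that $H_j(G;\mathbb F)=\mathbb F$ injects into $H_j(\Omega_3/G)$ for every $j\ge0$. This is impossible for a manifold of dimension $3d$. ∎

**Theorem 4.2** *There is a finite union $X$ of dyadic cubes of dimension at most $q$, with $S^{d-1}\times\{0\}\subset X\subset\Omega_2$, that has the following property. If $\varphi:\mathbb R^d\to\mathbb R^d$ is continuous and $\varphi(u)\ne\varphi(v)$ for all $(u,v)\in X$, then*

$$\deg\varphi\equiv\pm1\pmod3.$$

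**Proof.** Let $M\subset\Omega_3$ be the union of the cubes in the ladder of Theorem 3.4 and their images under $G$, taken on a common grid. Let $X_0\subset\Omega_2$ be the union of the three projections of $M$. Then $X_0$ is a finite cubical complex of dimension at most $q$.

The cycle $\zeta=\partial[-1,1]^d\times\{0\}$ generates $H_{d-1}(\Omega_2)$. Choose finitely many dyadic cycles $y_i$ whose classes span $H_{d-1}(X_0)$. For each of them, choose $\lambda_i\in\mathbb F$ and a dyadic $d$-chain $b_i$ in $\Omega_2$ with

$$\partial b_i=y_i-\lambda_i\zeta. \tag{4.1}$$

Let $X$ be the union of $X_0$, the supports of the $b_i$, and the shell

$$\left([-1,1]^d\setminus(-2^{-d},2^{-d})^d\right)\times\{0\}.$$

The shell contains $S^{d-1}\times\{0\}$, and this sphere is homologous to $\zeta$ within the shell. Since $d\le q$, the dimension of $X$ is at most $q$.

Suppose that $\varphi$ separates the pairs in $X$ and that 3 divides $\deg\varphi$. Then $\varphi\times\varphi:X\to\Omega_2$ sends the class of $\zeta$ to zero. By (4.1), its restriction to $X_0$ is zero on $H_{d-1}$.

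The map $\Phi=\varphi\times\varphi\times\varphi$ sends $M$ equivariantly into $\Omega_3$. Its composite with each projection to $\Omega_2$ factors through $X_0$, and therefore $\Phi^*\omega_{ij}=0$. Since products of these classes span $H^n(\Omega_3)$, the map $\Phi^*$ is zero in degree $n$. By duality over $\mathbb F$, so is $\Phi_*$.

Barycentric subdivision turns the ladder in $M$ into a singular ladder. Its image under $\Phi$ is a ladder for which $t_n\Phi_*z_n=\Phi_*(t_nz_n)$ is a boundary. This contradicts Lemma 4.1. ∎

## 5 Complexity Results

We now turn Theorem 4.2 into a statement about finitely many distances.

**Theorem 5.1** *Fix $d\ge2$ and $0<\eta<1/q$, with $q$ given by (1.4). It is NP-hard to distinguish data that have an exact solution in $\mathbb R^d$ from data for which every placement in $\mathbb R^d$ has distortion greater than $s^{1/q-\eta}$. This holds even if each atom belongs to at most three pairs and the squared distances are integers of size $O(s)$.*

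**Proof.** We reduce from positive one-in-three satisfiability, which is NP-complete [7, problem LO4]. Each clause lists three variables, and exactly one of them must be true. Let $\nu$ be the total number of variables and clauses.

Introduce an extra variable with index $0$, and put $a_0=0$ for each clause $(a_1,a_2,a_3)$. The formula is satisfiable if and only if there are signs $\chi_a=\pm1$ such that, for every clause,

$$\chi_{a_1}+\chi_{a_2}+\chi_{a_3}=\chi_0. \tag{5.1}$$

The true variables are those with $\chi_a=-\chi_0$. The two sides of (5.1) always differ by $0$, $\pm2$, or $\pm4$, so it is enough to satisfy (5.1) modulo 3.

*Fixed objects.* Take $X$ from Theorem 4.2, and let $B=[-L,L]^d$, where $L$ is an integer such that $X\subset B\times B$. Choose $\gamma\in(0,1]$ with $\|u-v\|\ge\gamma$ on $X$.

Let $e_1$ be the first coordinate vector. Let $W$ be the cube $[-6,6]^d$ with three open cubes of side 2 removed, centered at $o_1=-4e_1$, $o_2=0$, and $o_3=4e_1$. Let $\Gamma_0$ be the outer boundary, with center $o_0=0$, and let $\Gamma_1,\Gamma_2,\Gamma_3$ be the boundaries of the holes. Orient them so that the maps

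$$\rho_i(w)=\frac{w-o_i}{\|w-o_i\|},\qquad w\in\Gamma_i,$$

have degree one. Then $\partial W=\Gamma_0-\Gamma_1-\Gamma_2-\Gamma_3$. Each $\rho_i$ is 1-Lipschitz, since $\|w-o_i\|\ge1$ on $\Gamma_i$.

Put $R_\chi=\operatorname{diag}(\chi,1,\dots,1)$. Hopf's extension theorem says that a map from the boundary of a compact connected oriented $d$-manifold to $S^{d-1}$ extends over the manifold if its total degree is zero. Thus each of the six sign patterns satisfying (5.1) admits a map

$$\psi:W\to S^{d-1},\qquad \psi=R_{\chi_{a_i}}\rho_i\ \text{ on }\Gamma_i,\quad 0\le i\le3. \tag{5.2}$$

We may take $\psi$ to be Lipschitz, by approximating it with its boundary values fixed and then normalizing. Choose an integer $\kappa\ge\sqrt d$ such that all six maps are $(\kappa/\sqrt d)$-Lipschitz. These objects depend only on $d$.

*Construction.* Let $N$ be the least power of two with $N\ge\max\{N_0,\nu^{1/\eta}\}$, and let $h=1/N$. Here $N_0$ is a large constant depending on $d$ and $\eta$. In particular, $X$ is a union of cubes of the grid of mesh $h$.

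For each variable $a$, including $0$, take a copy $B_a$ of the grid points of $B$. Identify the origins of these copies, and call the result $o$. For each clause $K$, take a copy $W_K$ of the grid points of $W$. We call all these points *sites*. For $w\in\Gamma_i$, let $u(w)$ be the grid point obtained by rounding each coordinate of $\rho_i(w)$ toward zero. Join the sites as follows.

1. In each $B_a$, put a *bar* of length $\|u-v\|$ between grid points $u,v$ whenever $(u,v)\in X$.
2. Put a bar of length 1 between $o$ and every site of every $W_K$.
3. Put a *tie* between any two sites of the same copy at distance $h$ in the maximum norm.
4. For $K=(a_1,a_2,a_3)$ and $0\le i\le3$, put a tie between each site $w\in\Gamma_i$ of $W_K$ and the site $u(w)$ of $B_{a_i}$.

Now replace each site at which $r$ bars and ties end by a complete binary tree of atoms, of depth $\lceil\log_2r\rceil$. Give every tree edge length $\kappa h$, and assign a separate leaf to each of the $r$ ends. A bar becomes a prescribed distance between its two leaves. A tie becomes a path of two edges of length $\kappa h$ between its leaves, through a new atom.

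Each atom belongs to at most three pairs, and each tree has depth at most $\log_2s$. Since $\dim X\le q$ and $d\le q$,

$$N^2\le s\le c_1\nu N^q\le c_1N^{q+\eta}. \tag{5.3}$$

Multiplying all lengths by $N$ makes their squares integers of size $O(N^2)$, without affecting solvability or distortion. We keep the unscaled lengths below. The construction takes polynomial time.

*Satisfiable formulas.* Choose signs that satisfy (5.1). Place the site $u$ of $B_a$ at $R_{\chi_a}u$, and the site $w$ of $W_K$ at $\psi(w)$, where $\psi$ is the map (5.2) for that clause. All bars have their prescribed lengths, and tied sites are within $\kappa h$ of each other.

Place the even levels of each tree at the position of its site, and the odd levels at that position plus $\kappa he_1$. If the leaves are at an odd level, interchange the two positions, so that every leaf is at the position of its site. Since $d\ge2$, any two points within $2\kappa h$ of each other are at distance exactly $\kappa h$ from some third point. This places the middle atoms of the ties and gives an exact solution.

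*Recovering an assignment.* Suppose that $x$ has finite distortion $D$. Rescale it so that $1\le r_{i,j}\le D$. Define the position of a site to be that of the root of its tree, and translate so that $o$ is at the origin. Set

$$\theta=2D\kappa h(\log_2s+1).$$

Tied sites are within $\theta$ of each other. Sites joined by a bar of length $\delta$ are at least $\delta-\theta$ apart. We claim that the formula is satisfiable if

$$\theta\le\frac{\gamma}{d+8}. \tag{5.4}$$

Interpolate the positions of the sites multilinearly on the grid cubes. This gives continuous maps $\varphi_a:B\to\mathbb R^d$ and $\psi_K:W\to\mathbb R^d$, with $\varphi_a(0)=0$. The vertices of a grid cube are pairwise tied, so every value on that cube is within $\theta$ of the value at each vertex. Extend $\varphi_a$ to $\mathbb R^d$ by composing with the nearest-point projection onto $B$.

Each $(u,v)\in X$ lies in a grid cube of $X$, whose vertices correspond to bars. Hence

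$$\|\varphi_a(u)-\varphi_a(v)\|\ge\gamma-3\theta>0.$$

By Theorem 4.2, there are signs $\chi_a$ with $\chi_a\equiv\deg\varphi_a\pmod3$.

Similarly, $\|\psi_K(w)\|\ge1-2\theta>0$ throughout $W$. Let $w\in\Gamma_i$, and let $w'$ be a vertex of a grid cube of $\Gamma_i$ that contains $w$. Then $\|u(w)-u(w')\|_\infty\le(d+2)h$, so $u(w')$ and $u(w)$ are connected by at most $d+2$ ties. Comparing values successively at $w$, $w'$, $u(w')$, $u(w)$, and $\rho_i(w)$ gives

$$\|\psi_K(w)-\varphi_{a_i}(\rho_i(w))\|\le(d+5)\theta<1-2\theta.$$

The straight-line homotopy between $\psi_K|_{\Gamma_i}$ and $\varphi_{a_i}\circ\rho_i$ therefore avoids the origin. Thus $\psi_K/\|\psi_K\|$ has degree $\deg\varphi_{a_i}$ on $\Gamma_i$. Since this map is defined on all of $W$,

$$\deg\varphi_{a_1}+\deg\varphi_{a_2}+\deg\varphi_{a_3}=\deg\varphi_0.$$

The signs $\chi_a$ satisfy (5.1) modulo 3, and the claim follows.

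*The exponent.* If the formula is unsatisfiable, then (5.4) fails for every placement of finite distortion. Consequently

$$D(x)\ge\frac{c_2N}{\log_2s} \tag{5.5}$$

for all $x$, with $c_2>0$ depending only on $d$. By (5.3), $N\ge(s/c_1)^{1/(q+\eta)}$, and $1/(q+\eta)\ge1/q-\eta/4$. Since $s\ge N_0^2$, the right side of (5.5) exceeds $s^{1/q-\eta}$ when $N_0$ is large enough. ∎

We can now answer the question raised in the introduction.

**Corollary 5.2** *Let $d\in\{2,3,4\}$, and consider data with $s\ge2$ distances that have an exact solution in $\mathbb R^d$. There is a constant $c>0$ such that a solution of (1.2) can be found in polynomial time whenever*

$$\varepsilon\ge1-\frac{c}{s^{2/d}\log s}.$$

*For each fixed $\eta\in(0,2/d)$, finding such a solution is NP-hard when $0\le\varepsilon\le1-s^{-2/d+\eta}$.*

**Proof.** The first statement follows from Theorem 2.1 and (1.3). For the second, (1.3) shows that a solution has distortion at most $\sqrt2\,s^{1/d-\eta/2}$. This is less than $s^{1/d-\eta/4}$ for large $s$. Since $q=d$ and (1.2) can be checked in polynomial time, an algorithm for (1.2) would distinguish the two cases of Theorem 5.1. ∎

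The instances in Theorem 5.1 mix long and short distances. With at most three distances per atom this is unavoidable, and the ratio $\Delta=\delta_{\max}/\delta_{\min}$ gives a second threshold, valid in every fixed dimension $d\ge2$.

**Corollary 5.3** *Fix $d\ge2$, and consider data with $\Delta\ge2$ in which each atom belongs to at most three pairs. Distortion at most $\sqrt2\,\Delta$ can always be attained in polynomial time. For some $c>0$, it is NP-hard to distinguish exactly solvable data from data that require distortion greater than $\max\{1,c\Delta/\log\Delta\}$.*

**Proof.** Color the atoms greedily with four colors, so that paired atoms receive different colors, and place the color classes at the corners of a unit square. This proves the first statement. For the second, use the construction of Theorem 5.1 with $\eta=1/(2q)$. Then $\Delta=\Theta(N)$, and $\log s=O(\log N)$ by (5.3). The result follows from (5.5). ∎

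The placement in this proof never reads the distances. Thus, unless P = NP, no polynomial-time algorithm improves on its worst-case guarantee in terms of $\Delta$ by more than a logarithmic factor, even when an exact solution is known to exist.
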